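# Sound and complete causal identification with latent variables, selection bias and feedback given weakly local background knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Background knowledge can settle causal relations that observational data leave open. Wang, Qin and Zhou gave sound and complete orientation rules for *local* knowledge in the presence of latent confounders, and later work added selection bias and arbitrary tail marks. These results assume an acyclic causal graph, and their rules are unsound without that assumption. We give sound and complete polynomial-time rules that allow latent confounders, selection bias and feedback loops together, under σ-separation. The rules are also complete when selection, feedback or both are ruled out. The knowledge may contain any tails, and any arrowheads that are not bypassed by two undetermined marks in a triangle. This extends local and tiered knowledge even for acyclic graphs. As applications, we decide whether the knowledge forces feedback or selection, and we list all compatible graphs with polynomial delay.

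**Keywords:** Causal discovery; Background knowledge; Latent variables; Feedback; Partial ancestral graph

## 1. Introduction

Conditional independences determine a causal structure only up to Markov equivalence. When some variables are latent, the information they carry is summarized by a partial ancestral graph (PAG), whose circles stand for undetermined causal relations. Experiments and experts supply background knowledge (BK) that fills in some circles, and this may force others. The identification problem is to find all the forced marks.

Wang, Qin and Zhou [1] solved this problem for local BK, which gives either all or none of the undetermined marks at each variable. They assumed that there is no selection bias and no feedback. Wang, Du and Zhou [2] removed the first assumption. Wang and Zhou [3] then allowed arbitrary additional tails. They also proved that the problem is NP-hard for general BK, even when it consists of one arrowhead.

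The second assumption has remained, although feedback is common in systems such as markets and gene networks. It enters the rules directly: having learned that X causes Y, they conclude that Y does not cause X. This leads to the question: *which causal relations are identifiable from a PAG and local BK when feedback may be present?*

We answer it for a larger class of BK, which we call *weakly local*. Our contributions are as follows.

1. We give polynomial-time rules that are sound and complete for weakly local BK, whether or not selection bias is permitted and whether or not feedback is permitted (Theorem 2). This covers the settings of the completeness theorems for local BK [1,2], tiered BK [4] and additional tails [3].
2. We test weakly local BK for consistency in polynomial time, and characterize when it forces feedback or selection (Theorem 3).
3. We list all graphs compatible with the PAG and the BK with polynomial delay (Theorem 4).

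**Related works.** Meek [5] treated arbitrary edge orientations in DAGs. Zhang [6] gave complete rules for acyclic graphs with latent and selection variables and no BK. Wang, Du and Zhou [7] gave further rules and a polynomial-delay listing method for the acyclic case. Venkateswaran and Perković [8] proved completeness for acyclic graphs under other graphical conditions, which we do not claim to subsume.

For cyclic graphs without selection, Mooij and Claassen [9] showed that FCI remains sound and complete. They also transferred acyclic results to BK that is compatible with acyclification. Example 1 shows that no such transfer is possible for local BK. We work with the σ-MAGs of Yao and Mooij [10], for which completeness of FCI without BK is shown in [11].

Our proof borrows several ideas. The balanced property and the basic way of completing a PAG come from [6]. Placing arrowheads along the boundary of a set of possible descendants comes from [1]. Removing potential sinks goes back to Dor and Tarsi [12], and Lemma 4(c) has a counterpart for DAGs in Fang et al. [13]. We use no earlier completeness theorem for BK.

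## 2. Preliminary

Graphs on the observed set **V** are simple. Each end of an edge carries a tail, an arrowhead or a circle. A graph without circles is *mixed*. We write A −∗ B for a tail at A, A ∗→ B for an arrowhead at B, and A ∘−∗ B for a circle at A. The symbol ∗ stands for any mark, including a tail. An edge A — B with two tails is *undirected*. An *undirected component* is a connected component of the subgraph of undirected edges, and may be a single vertex.

A path is *anterior* if each edge has a tail at its first vertex. It is *possibly anterior* if no edge has an arrowhead at its first vertex. A path ⟨A,B,C⟩ is *unshielded* if A and C are nonadjacent, and B is a *collider* on it if A ∗→ B ←∗ C.

On a *collider path*, every interior vertex is a collider. Such a path is *minimal* if no proper subsequence with the same ends is a collider path. A path ⟨K,…,A,B,R⟩ with at least four vertices is *discriminating for B* if K and R are nonadjacent and every vertex strictly between K and B is a collider on the path and a parent of R.

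The words *clique*, *chordal* and *simplicial* refer to the skeleton. We use Dirac's theorem [14] in this form: a chordal graph has a simplicial vertex outside any given clique that is not the whole vertex set.

A *causal graph* is a directed mixed graph on **V** ∪ **S**, possibly with directed cycles. Its bi-directed edges stand for latent confounders, and **S** is the set of selection variables. Its independence model consists of the σ-separations among **V** with **S** always conditioned on. This criterion is d-separation in the acyclic case and is valid for simple structural causal models [15].

A causal graph is *represented* by the following mixed graph on **V**. Two vertices are adjacent if they cannot be separated, and an edge is X −∗ Y exactly when X is an ancestor of Y or of **S**. By [10, Theorems 1 and 2, Lemma 1], this graph determines the independence model, and the graphs that arise are exactly the *σ-MAGs*. These are the mixed graphs with three properties.

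- **(G1)** If X and Y are adjacent and there is an anterior path from X to Y, then X −∗ Y.
- **(G2)** Every undirected component with at least two vertices has at least one of two types. It has *selection type* if none of its vertices has an arrowhead. It has *feedback type* if it is a clique and any vertex with an edge into one member has an edge of the same kind into every member.
- **(G3)** No two nonadjacent vertices are joined by a collider path whose interior vertices are all ancestors of its ends.

Maximal ancestral graphs (MAGs) [16] are the σ-MAGs in which all such components have selection type.

A *regime* specifies whether selection is permitted and whether feedback is permitted, so there are four regimes. Latent confounders are always permitted. A mixed graph is *admissible* if each undirected component with at least two vertices has a permitted type. The next proposition is proved in Appendix A.

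**Proposition 1.** *Let G\* be a σ-MAG.*

*(i) G\* represents a causal graph of the regime if and only if it is admissible.*

*(ii) Each mark of G\* occurs in some MAG Markov equivalent to G\*.*

*(iii) A mixed graph satisfying (G1) and (G2) is a σ-MAG Markov equivalent to G\* if and only if it has the same skeleton and minimal collider paths as G\*.*

The PAG 𝒫 of an equivalence class shows the marks common to all MAGs in the class and has circles elsewhere. By Proposition 1, its non-circle marks hold in every σ-MAG of the class, and every minimal collider path of the class is a collider path in 𝒫. We also use the following property [6, Lemmas A.1 and A.2].

- **(P1)** If A ∗→ B ∘−∗ C in 𝒫, then A ∗→ C in 𝒫.

## 3. Sound and complete rules

Fix a regime and a PAG 𝒫. BK is an assignment 𝒦 of tails and arrowheads to some circles of 𝒫. Let 𝒫(𝒦) be the resulting graph. A *solution* is an admissible σ-MAG in the class of 𝒫 that has the marks of 𝒦. We call 𝒦 *correct* if a solution exists, and assume this throughout Section 3.

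**Definition 1 (weakly local BK).** An arrowhead that 𝒦 places at B on the edge AB is *bypassed* if 𝒫(𝒦) contains B ∘−∗ C ∘−∗ A for some vertex C. The BK is *weakly local* if none of its arrowheads is bypassed.

Tails are unrestricted. Local BK is weakly local, because it leaves no circle at B.

### 3.1. Our results

A *chain* is a walk in which every three consecutive vertices form an unshielded path that is not a collider in 𝒫. The rules below refer to the current graph.

- **ℛ₁.** If A ∗→ B and ⟨A,B,C⟩ is a chain, then B → C.
- **ℛ₂.** If A −∗ B ∗→ C or A ∗→ B −∗ C, and A, C are adjacent, then A ∗→ C.
- **ℛ₄.** If ⟨K,…,A,B,R⟩ is discriminating for B, and 𝒫 has no arrowhead at B on BR, then B −∗ R.
- **ℛ₆.** Consider an undirected component with at least two vertices. If it is not a clique, or feedback is forbidden, then all marks at its vertices are tails.
- **ℛ₇.** If A −∗ B and ⟨A,B,C⟩ is a chain, then B −∗ C.
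- **ℛ₈.** If A −∗ B −∗ C and A, C are adjacent, then A −∗ C.
- **ℛ₁₀.** Suppose A is adjacent to R and is an interior vertex of a chain with ends B and D, possibly equal. If B −∗ R and D −∗ R, then A −∗ R.
- **ℛ_M.** If D −∗ C −∗ B and ⟨D,A,B⟩ is a chain, then A −∗ B.
- **ℛ_F.** If A −∗ B, then A → B, provided that both of the following hold:
  - (i) selection is forbidden, or some edge has an arrowhead at A;
  - (ii) feedback is forbidden, or there are a chain ⟨D,A,B⟩ and a vertex C, possibly A, with D −∗ C −∗ B.

The numbered rules are versions of Zhang's rules with the same numbers, and ℛ₄ follows the modification in [1]. Rule ℛ_M is a tail version of Meek's fourth rule, essentially the rule of [7] that is called ℛ₁₃ in [3]. Rule ℛ_F replaces ℛ₁₁ of [1]. Its conditions exclude the two possible explanations of an undirected edge.

**Proposition 2.** *The rules are sound: starting from 𝒫(𝒦), they produce only marks shared by all solutions.*

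A premise that holds stays true as marks are added, so the order of application does not matter. Let H be the closure of 𝒫(𝒦) under all rules except ℛ_F. Let H⁺ be its closure under all the rules.

To prove completeness, we split H into ordered pieces and build solutions by removing vertices from each piece. We then modify these solutions in two ways. Adding arrowheads along a cut gives bi-directed edges. Merging vertices into undirected components gives feedback or selection. Together these constructions realize every remaining mark.

**Theorem 1.** *Let 𝒦 be correct and weakly local.*

*(Arrowheads) Every circle of H is an arrowhead in some solution.*

*(Tails) Every circle of H⁺ is a tail in some solution.*

**Theorem 2.** *In each of the four regimes, the rules are sound and complete for correct weakly local BK. That is, the non-circle marks of H⁺ are exactly the marks shared by all solutions. Moreover, H⁺ can be computed in polynomial time.*

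**Example 1.** Let 𝒫 have vertices A, X, Y, R, with an edge ∘−∘ between every pair except X and R. Forbid selection, and take the local BK A ∗→ X and X −∗ Y.

The rules of [1] give X → Y. This is unsound if feedback is possible, because the causal graph A → X ⇄ Y → R ← A has PAG 𝒫 and agrees with the BK.

With feedback permitted, ℛ₂ gives A ∗→ Y. Rules ℛ₇ and ℛ_M give Y −∗ R and A −∗ R, and ℛ_F directs these two edges. The output is

A ∘→ X, A ∘→ Y, X −∘ Y, Y → R, A → R.

Thus X and Y may lie on a common loop, but R cannot join it.

**Discussion.** For a set **I** of variables, *cut knowledge* specifies the mark at the **I** end of every edge between **I** and its complement. The marks may be any mixture of tails and arrowheads. Such BK says how a subsystem acts on the rest without describing its interior. It is weakly local: if B ∈ **I**, A ∉ **I** and B ∘−∗ C, then C ∈ **I**, so the mark at C on an edge CA is known.

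Unions of weakly local BK are weakly local. Hence Theorem 2 covers any family of cuts together with any tails. Local BK uses singleton cuts, and the arrowheads of tiered BK come from nested cuts.

The theorem on tails in [3] starts from a graph assumed to be chordal, balanced, complete and constructive. The balance assumption includes (P1), which alone makes the added marks weakly local. Finally, the hardness result of [3] shows that, unless P = NP, the conclusion of Theorem 2 cannot hold in the acyclic regimes for all BK with even one bypassed arrowhead.

### 3.2. Proofs for Section 3.1

#### 3.2.1. Proof of Proposition 2

**Lemma 1.** *Let G be a σ-MAG in the class of 𝒫, and let ⟨V₀,…,V_m⟩ be a chain. If V₀ ∗→ V₁ in G, then all later edges are directed forward. If V₀ −∗ V₁ in G, then all later edges have a tail at their first vertex. Consequently, a closed chain ⟨R,A,…,R⟩ implies A −∗ R in 𝒫.*

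*Proof.* For the first two claims it suffices to take m = 2. Unshielded colliders are minimal collider paths, so V₁ is not a collider in G. If V₀ ∗→ V₁, then V₁ −∗ V₂, and (G2) excludes V₁ — V₂. If V₀ — V₁, then (G2) excludes V₂ ∗→ V₁. For the last claim, R ∗→ A in any G would give a directed walk from A to R, contrary to (G1). □

*Proof of Proposition 2.* Let G be a solution with the marks obtained so far. Rules ℛ₁ and ℛ₇ follow from Lemma 1, and ℛ₂ and ℛ₈ follow from (G1). In ℛ₆, the component of G containing the given one must have selection type.

For ℛ₄, suppose R ∗→ B. Then A ∗→ B by (G1), so the path is a collider path. In a minimal collider subsequence, the vertex before R is neither K nor a parent of R. It is therefore B, and 𝒫 has an arrowhead at B on BR, a contradiction.

For ℛ₁₀, one of the two chain edges at A has a tail at A. By Lemma 1, A is anterior to B or D, and hence to R. For ℛ_M, an edge B ∗→ A would give A → D −∗ C −∗ B. Both rules now follow from (G1).

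For ℛ_F, suppose A — B. By (i), its component has feedback type and feedback is permitted. The vertex D of (ii) is anterior to A, so D −∗ A. Thus D is a member or a parent of the component. In either case it is adjacent to B, a contradiction. □

#### 3.2.2. Proof of Theorem 1

Fix a solution G\*. It has all non-circle marks of H⁺. Marks refer to H unless stated otherwise. Rules ℛ₁ and ℛ₇ give a fact that we use often:

**(A)** If A ∗→ B or A −∗ B, and B ∘−∗ C with C ≠ A, then A and C are adjacent.

**The structure of H.** Weak locality is used only in the next lemma.

**Lemma 2.** *If A ∗→ B ∘−∗ C, then A ∗→ C.*

*Proof.* We induct on the time at which the arrowhead at B appears. Circles always refer to the final graph H. Whenever the claim holds for an arrowhead D ∗→ E, rule ℛ₂ extends it as follows:

(†) If C is adjacent to D and E, and EC has no arrowhead at E, then D ∗→ C.

By (A), A and C are adjacent. There are five possible origins of the arrowhead.

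1. It is in 𝒫. Then (P1) applies.
2. It is in 𝒦. Since it is not bypassed, the mark at C on CA is not a circle. A tail would give C ∗→ B by ℛ₂, so it is an arrowhead.
3. It comes from A −∗ D ∗→ B by ℛ₂. Induction gives D ∗→ C, and ℛ₂ gives A ∗→ C.
4. It comes from A ∗→ D −∗ B by ℛ₂. We may assume D ≠ C, so D and C are adjacent by (A). An edge C ∗→ D would give C ∗→ B. Hence (†), applied to A ∗→ D, gives A ∗→ C.
5. It comes by ℛ₁ from D ∗→ A and a chain ⟨D,A,B⟩. Then A → B, so ℛ₂ excludes C ∗→ A. If D and C are nonadjacent, ℛ₁ gives A → C. Otherwise (†) gives D ∗→ C. The unshielded triple ⟨D,C,B⟩ must then be a collider, since otherwise ℛ₁ gives C → B. So A → B ∗→ C, and ℛ₂ applies. □

Thus (†) holds for every arrowhead of H. Call an edge *flat* if it has no arrowhead. A *block* is a connected component of the subgraph of flat edges.

**Lemma 3.**

*(a) If there is a possibly anterior path from X to Z, then there is no edge Z ∗→ X.*

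*(b) All edges inside a block are flat. If V and V′ share a block, then W ∗→ V implies W ∗→ V′, and W ↔ V implies W ↔ V′.*

*(c) A chordless cycle of length at least four inside a block is undirected.*

*Proof.* (a) Take a shortest counterexample X = V₀,…,V_m = Z. By minimality, a chord V_iV_j with i < j, other than XZ, has no arrowhead at V_i. It would therefore shorten the path, so no such chord exists. If m = 2, then (†) gives Z ∗→ V₁, a contradiction. If m ≥ 3, then ⟨Z,X,V₁,…,Z⟩ is a closed chain, contrary to Lemma 1.

(b) The first claim follows from (a). Suppose W ∗→ V and VV′ is flat. Then W is adjacent to V′, since otherwise ℛ₁ gives V → V′. So W ∗→ V′ by (†). If W ↔ V, then (a) applied to ⟨W,V′,V⟩ forces an arrowhead at W on WV′. Repeat along flat paths.

(c) Traversing the cycle from any vertex in either direction gives a closed chain. Apply Lemma 1. □

Call the undirected components of H *units*. A unit is *rigid* if it meets the premise of ℛ₆. A rigid unit has only tails at its vertices. Its existence implies that selection is permitted, as G\* shows. Every other unit is a clique. By ℛ₆ and ℛ₈, all edges inside a unit are undirected.

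A *cell* is a connected component of the subgraph of edges ∘−∘ and —. Each cell is a union of units and lies in a block. A rigid unit is a cell by itself, and we call the other cells *non-rigid*.

**Lemma 4.**

*(a) If A −∘ B and A is outside the cell of B, then A −∘ B′ for every B′ in that cell.*

*(b) The cells can be linearly ordered so that every edge A → B, A ∘→ B or A −∘ B between different cells has A in the earlier cell.*

*(c) A non-rigid cell is chordal. If X −∗ Y inside it, then every neighbor of Y in the cell, other than X, is adjacent to X. Hence the tails inside the cell define a preorder whose classes are its units.*

*Proof.* (a) It suffices to consider B ∘−∘ B′ and B — B′. In both cases (A) makes A adjacent to B′. This edge is flat and joins different cells, so it is A −∘ B′ or B′ −∘ A. By ℛ₈, the latter gives B′ −∗ B in the first case and B −∗ A in the second. Both are contradictions.

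(b) Suppose such edges form a directed cycle of cells. It extends to a closed possibly anterior walk, which has only flat edges by Lemma 3(a). By (a), some block then contains a cycle A₁ −∘ A₂ −∘ ⋯ −∘ A₁.

So this block contains an anterior path whose ends are joined by an edge with a circle at the first vertex. Take a shortest such path. It has at least three edges by ℛ₈. Any other chord would have a tail at its earlier vertex and would shorten the path. The path and the closing edge therefore form a chordless cycle, contrary to Lemma 3(c).

(c) Chordality follows from Lemma 3(c). Let **Z** be the set of vertices of the cell, other than X, that are adjacent to Y but not to X. Suppose Z ∈ **Z**. Then Y −∗ Z by ℛ₇. A tail at Z on this edge would give Y −∗ X by ℛ₇, and X — Y — Z would lie in a rigid unit. So Y −∘ Z.

Let Z ∘−∘ Z′ or Z — Z′. Then Z′ ∉ {X,Y}, and Z′ is adjacent to Y by (A). Suppose Z′ is adjacent to X. In the first case, ℛ_M gives Z′ −∗ Z. In the second, ℛ₇ gives Z′ −∗ X, and ℛ₈ gives Z′ −∗ Y and then Z −∗ Y. Both are contradictions, so Z′ ∈ **Z**.

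Thus a nonempty **Z** would be the whole cell, although X ∉ **Z**. So **Z** is empty. Transitivity follows from ℛ₈. □

Fix an order of the cells as in Lemma 4(b).

**Constructing solutions.** A *completion* of a graph replaces each circle by a tail or an arrowhead.

**Lemma 5.** *Let G be an admissible completion of H that satisfies (G1) and whose unshielded colliders are all in 𝒫. Suppose there is a set **D**, possibly empty, such that:*

*(i) every edge of G between **D** and its complement has an arrowhead at its **D** end;*

*(ii) every bi-directed edge of G is bi-directed in H, or is V ∘→ U in H with V ∈ **D** and U ∉ **D**.*

*Then G is a solution.*

*Proof.* Let p = ⟨V₀,…,V_m⟩ be a minimal collider path of G. Call an arrowhead on p *new* if it is at an interior vertex and is absent from H. We show that there is none. If V_i has a new arrowhead, then V_{i−1} and V_{i+1} are adjacent, by the assumption on unshielded colliders.

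Suppose a new arrowhead lies on a directed edge. After reversing p if necessary, that edge is V₀ → V₁. Since V₀ is adjacent to V₂, the vertex V₂ is interior. Then V₀ → V₁ ↔ V₂ gives V₀ ∗→ V₂ in G, and V₁ can be deleted. This contradicts minimality.

So every new arrowhead is at some V_i ∈ **D**, on an edge V_i ∘→ T of H with T ∉ **D**. Suppose there is one, say with T = V_{i+1}. Since V_i cannot be deleted, one of V_{i−1} and T is interior and has a tail in G on the edge between them. If this vertex is T, then Lemma 2 shows that the other arrowhead at V_i is new too, and we can reverse p. We may therefore assume that V_{i−1} is interior and V_{i−1} −∗ T in G.

Let j ≥ 1 be least such that V_l −∗ T in G for all j ≤ l < i. By (i), these vertices lie outside **D**, so they are colliders on p in H.

The vertex V_{j−1} is not adjacent to T. Otherwise (G1) puts an arrowhead at T on that edge. By the choice of j, either V_{j−1} is an end of p or the edge also has an arrowhead at V_{j−1}. So V_j,…,V_i could be deleted.

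Now ℛ₁ gives V_j → T in H. For l = j+1,…,i in turn, the path ⟨V_{j−1},…,V_l,T⟩ is discriminating in H, and 𝒫 has no arrowhead at V_l on V_lT. So ℛ₄ and ℛ₂ give V_l → T. For l = i this contradicts V_i ∘→ T.

Thus every minimal collider path of G is a collider path in H, and hence in G\*. Every minimal collider path of G\* is a collider path in 𝒫, and hence in G. Passing to minimal subsequences shows that the two graphs have the same minimal collider paths. Proposition 1(iii) finishes the proof. □

Let **W** be a union of units. A unit **K** ⊆ **W** is *terminal in* **W** if every V ∈ **K** satisfies both of the following:

- there is no edge V −∗ U with U ∈ **W** ∖ **K**;
- the set {U ∈ **W** : V ∘−∗ U} is a clique.

A terminal unit stays terminal when other units are removed. For a non-rigid cell Γ, call a clique **N** ⊆ Γ ∩ **W** *initial* if X ∈ Γ ∩ **W** and X −∗ Y ∈ **N** imply X ∈ **N**. The empty clique is initial.

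**Lemma 6.** *The units of Γ ∩ **W** can be removed one at a time, each terminal in what remains of Γ ∩ **W**. For any initial clique **N**, this can be done with the units of **N** last.*

*Proof.* While vertices outside **N** remain, Dirac's theorem gives a simplicial vertex X ∉ **N** of the remaining graph. If X −∗ Y in that graph, then Y ∉ **N**, and Y is simplicial by Lemma 4(c). Following tails to a maximal class of the preorder gives a terminal unit outside **N**. Once only **N** remains, repeat the argument with the empty clique. □

A *standard completion* of H[**W**] is obtained as follows. Choose such a removal order in each non-rigid cell. Direct each edge ∘−∘ toward the end removed first, and replace ∘→ and −∘ by →.

Order the units by their cells, and inside a cell by reverse removal. All directed edges then point forward. If **N** is removed last, we say that the completion *starts with* **N**. In that case all edges between **N** and the rest of Γ ∩ **W** point away from **N**.

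**Lemma 7.**

*(a) A standard completion of H[**W**] satisfies (G1), and its unshielded colliders are all in 𝒫. For **W** = **V** it is a solution.*

*(b) Remove some units from **V** in turn, each terminal in what remains, and let **D** be their union. Then some solution has an arrowhead at the **D** end of every edge between **D** and its complement.*

*Proof.* Let G₀ be a standard completion. Suppose it has an anterior path from X to Z and an edge Z ∗→ X. By Lemma 3(a), this arrowhead is not in H, so the edge is Z → X. This contradicts the order of the units. Hence G₀ satisfies (G1).

For (a), put **D** = ∅ and G = G₀. For (b), choose G₀ so that the removal order in each cell begins with its units in **D**, in the given order. Every edge V → U of G₀ that leaves **D** is then V ∘→ U in H. Make these edges bi-directed to obtain G. No anterior path of G leaves **D**, so G still satisfies (G1).

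Suppose ⟨X,V,Y⟩ is an unshielded collider of G that is not in 𝒫. By ℛ₁ and ℛ₇, each of its edges has in H a circle at V and no tail at the other end. If V ∈ **D**, then X and Y were present when V was removed from **V**. If V ∉ **D**, both edges are ∘−∘, and X and Y were present when V was removed from its cell. Either way they are adjacent, a contradiction.

Finally let **W** = **V**. The undirected components of G are the units, and the rigid ones have selection type. If X — X′ lies in a non-rigid unit, then feedback is permitted. An edge U ∗→ X of G forces U to be adjacent to X′, since otherwise ℛ₇ gives X −∗ U. By (G1), the edges UX and UX′ are of the same kind. So the unit has feedback type, G is admissible, and Lemma 5 applies. □

**Lemma 8.** *Let G₀ be a standard completion of H. Let **C** be a union of units whose internal edges are flat in H. Suppose one of the following holds.*

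*(a) Selection is permitted, and no edge of G₀ points into **C** from outside.*

*(b) Feedback is permitted, **C** is a clique, and any outside vertex with an edge of G₀ into **C** has an edge of the same kind into every member.*

*Then making all edges inside **C** undirected gives a solution.*

*Proof.* The new graph G is an admissible completion of H with no additional arrowheads. By Lemma 5 with **D** = ∅, it suffices to check (G1).

Suppose G has an anterior path from X to Z and an edge Z ∗→ X. Since G₀ satisfies (G1), the path meets **C**. Let L be its last vertex in **C**. If X ∉ **C**, then the vertex just before the first entry into **C** is a parent of L. This gives an anterior path from X to Z in G₀. If X ∈ **C**, then Z ∉ **C** and Z ∗→ L, while L is anterior to Z in G₀. Both cases contradict (G1) for G₀. □

**Finding a cut.** The next lemma is the main step for edges ∘→.

**Lemma 9.** *Let A ∘→ B. Every union of units **W** that contains A and B has a terminal unit not containing B.*

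*Proof.* Suppose not. All vertices below belong to **W**.

In a standard completion of H[**W**], consider a unit that no directed edge leaves. All circles at its vertices have become arrowheads, so it is terminal by Lemma 7(a). It therefore contains B. Hence:

(∗) In every standard completion of H[**W**], every vertex is anterior to B.

An edge B −∘ V contradicts (∗) and (G1). So does B ∘−∘ V. Indeed, B and its predecessors in the preorder of its cell form an initial clique by Lemma 4(c), and starting with this clique gives B → V. Thus every neighbor of B belongs to one of

**Q** = {V : V ∘→ B} and **F** = {V : V −∗ B}.

*Step 1. If S ∈ **Q**, U ≠ B, and the edge SU has no arrowhead at S, then U is adjacent to B.*

Suppose not. By (A), SU has no tail at U, so the cell Γ of U is non-rigid. Consider the vertices of Γ ∩ **W** that are distinct from and nonadjacent to B. Let **Z** be the connected component of U in the skeleton on these vertices. Let **N** consist of the vertices of Γ ∩ **W** outside **Z** that have a neighbor in **Z**. Then **N** ⊆ **Q** ∪ **F**.

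If S ∈ Γ, then S ∈ **N**. Otherwise S is adjacent to all of Γ, by Lemma 3(b) or Lemma 4(a). In either case no edge between S and Γ has an arrowhead at S, by Lemma 3(a).

The set **N** is a clique. To see this, suppose Y₁, Y₂ ∈ **N** are nonadjacent. A shortest path between them through **Z**, closed through B, is a closed chain. Lemma 1 gives Y₁, Y₂ ∈ **F**. In particular, S belongs to no nonadjacent pair in **N**. So S is adjacent to Y₁ and Y₂, whether or not S ∈ Γ. Rule ℛ₁₀ applied to ⟨Y₁,S,Y₂⟩ gives S −∗ B, a contradiction.

The clique **N** is initial. Let X ∈ Γ ∩ **W** and X −∗ Y ∈ **N**. Lemma 4(c) gives X ∈ **N** ∪ **Z**. Suppose X ∈ **Z**. Then Y ∈ **F** by (A), so Y ≠ S. Also S is adjacent to X; when S ∈ Γ, this follows from Lemma 4(c), since S is adjacent to Y. Now ℛ_M applied to X −∗ Y −∗ B gives S −∗ B, a contradiction.

Take a standard completion G of H[**W**] that starts with **N**. It contains S → U. By (∗), there is a shortest anterior path U = U₀,…,U_m = B in G. By (G1), it is chordless and avoids S. Also m ≥ 2. Put X = U_{m−2} and Y = U_{m−1}.

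In H, each edge of this path is ∘−∘, or has a tail at its first vertex, or has an arrowhead at its second. In the last two cases, ℛ₇ or ℛ₁ puts a tail at the start of the next edge. So X ∘−∘ Y would make all earlier edges ∘−∘, giving X ∈ **Z** and Y ∈ **N**. That contradicts the choice of G. Hence X ∗→ Y or X −∗ Y in H, and consequently Y −∗ B.

Let j < m be largest such that U_j is adjacent to S. If j < m−1, then ⟨B,S,U_j,…,B⟩ is a closed chain and S −∗ B. So S is adjacent to Y. The mark at S on SY is not an arrowhead, by Lemma 3(a), and is not a tail, by ℛ₈. The edge is not Y −∘ S, because S is anterior to Y in G. Thus S ∘−∘ Y or S ∘→ Y. Three cases remain.

- If X ∗→ Y and S ∘−∘ Y, then X ∗→ S by Lemma 2, and ℛ₁ gives S → B.
- If X ∗→ Y and S ∘→ Y, then Y → B by ℛ₁. So ⟨X,Y,S,B⟩ is discriminating, and ℛ₄ gives S −∗ B.
- If X −∗ Y is flat, then S is adjacent to X, by (A) or Lemma 3(b). So ℛ_M gives S −∗ B.

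Each case contradicts S ∈ **Q**. This proves Step 1.

*Step 2. The set **Q** contains a terminal unit.*

We have A ∈ **Q**. Let Γ now be the last cell that meets **Q**. It is non-rigid. Let **Y** be a connected component of the skeleton on **Q** ∩ Γ.

Consider an edge SU with S ∈ **Y**, U ≠ B and no arrowhead at S. Step 1 gives U ∈ **Q** ∪ **F**. If U ∈ **Q**, then U ∈ **Y** or U −∘ S, by the choice of Γ. If U ∈ **F**, then the mark at S is a circle, by ℛ₈. In particular, tails at vertices of **Y** lead only to **Y**. Put

**T** = {U ∈ **F** : S ∘−∗ U for some S ∈ **Y**}.

By Lemma 3(b), H[**Y** ∪ **T**] has no arrowhead at a vertex of **Y**. By ℛ₁₀, there is therefore no walk with ends in **T**, nonempty interior in **Y**, and all consecutive triples unshielded.

It follows that **T** is a clique, since a shortest path through **Y** between nonadjacent members would be such a walk. It also follows that H[**Y** ∪ **T**] is chordal. A chordless cycle of length at least four can lie in neither **Y** nor **T**, so it would contain such a walk too.

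Dirac's theorem gives S ∈ **Y** that is simplicial in H[**Y** ∪ **T**]. If S −∗ S′, then S′ is also simplicial there. Indeed, its other neighbors in **Y** are adjacent to S by Lemma 4(c), and its neighbors in **T** are adjacent to S by (A). Following tails, we reach a unit **K** ⊆ **Y** of simplicial vertices with no tail toward **W** ∖ **K**.

Let S ∈ **K**, and consider the vertices U with S ∘−∗ U. Each is B, or satisfies U −∘ S, or lies in **Y** ∪ **T**. The vertex B is adjacent to all the others by Step 1. A vertex of the second kind is adjacent to all the others by (A). Those of the third kind form a clique. So **K** is terminal and does not contain B, a contradiction. □

*Proof of Theorem 1.* Consider first an edge A ∘−∘ B of H. The vertex A and its predecessors in the preorder of its cell form an initial clique that omits B. Lemmas 6 and 7 give a solution with A → B. By symmetry, another solution has B → A.

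For A ∘→ B, a standard completion has a tail at A. By Lemma 9, we can remove terminal units from **V**, keeping B, until A has been removed. Lemma 7(b) then gives a solution with A ↔ B.

For A −∘ B, a standard completion has an arrowhead at B. This proves (Arrowheads). It remains to find a solution with A — B when the circle at B survives in H⁺.

*Case 1: selection is permitted and A has no arrowhead in H.* Let **C** be the set of vertices with no arrowhead in H. By Lemma 3(b), it is a union of blocks, so it contains B. In a standard completion, all edges between **C** and its complement are directed out of **C**. Lemma 8(a) gives the required solution.

*Case 2: otherwise.* By Lemma 3(b), condition (i) of ℛ_F holds at every vertex in the block of A. So this block has no rigid unit. Feedback is permitted, since otherwise ℛ_F gives A → B.

Let Π consist of B and all vertices E of the block with E −∗ B. It is a clique: for nonadjacent E, E′ ∈ Π, rule ℛ₇ would give E — B — E′, and hence a rigid unit. Let

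**I** = {E ∈ Π : E = A or A −∗ E}.

We claim the following.

(‡) Let D be a vertex of the block that is equal or adjacent to some E ∈ **I**. If D −∗ C for some C ∈ Π, then D ∈ Π.

Suppose D ∉ Π. Then D ≠ E and C ≠ B, so D −∗ C −∗ B. By ℛ₈, D is not adjacent to B, and so E ≠ B. Now ℛ_F gives E → B in H⁺. Either E = A or ℛ₂ applies, so A ∗→ B in H⁺. This contradiction proves (‡).

Let **C** consist of the vertices of Π whose cell is not earlier than the cell of A. It contains A and B. Every cell Γ that meets **C** also meets **I**, because A −∘ E for every E ∈ Π in a later cell.

For each such Γ, the clique Π ∩ Γ is initial. Indeed, if D ∈ Γ and D −∗ C ∈ Π ∩ Γ, then D is equal or adjacent to a vertex of **I** ∩ Γ by Lemma 4(c), and (‡) applies. In particular, **C** is a union of units. Let G₀ be a standard completion that starts with these cliques in their cells.

Suppose D ∉ **C** has an edge into C ∈ **C** in G₀. If D is outside the block, then Lemma 3(b) shows that D has an edge of the same kind into every member of **C**.

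If D is in the block, then the choice of G₀ puts it in a cell earlier than that of C, with D −∘ C. By Lemma 4(a), D −∘ E for some E ∈ **I** in the cell of C. So D ∈ Π by (‡). Since D ∉ **C**, its cell precedes that of A. As Π is a clique, D is a parent in G₀ of every member of **C**.

Lemma 8(b) now gives a solution with A — B. □

#### 3.2.3. Proof of Theorem 2

*Proof.* Soundness is Proposition 2. Every circle of H⁺ is a circle of H, so Theorem 1 gives completeness.

At most |**V**|² marks are added. The premise of ℛ₄ can be tested by a search along bi-directed edges among the parents of R. Chains are walks in the directed graph on ordered pairs of adjacent vertices, with an arc from (A,B) to (B,C) whenever ⟨A,B,C⟩ is a chain. So ℛ₁₀ is a reachability test. The other rules involve only connected components or a bounded number of vertices. □

## 4. Application 1: detecting feedback and selection

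### 4.1. Proposed method

By Proposition 1(ii), conditional independences alone never force feedback. Together with BK they can, and the rules tell us exactly when.

**Theorem 3.** *In every regime, correctness of weakly local BK can be decided in polynomial time. Suppose such BK is correct when selection and feedback are both permitted, and compute H⁺ in that regime. Then the BK is correct*

*(a) with only feedback permitted if and only if every undirected component of H⁺ is a clique;*

*(b) with only selection permitted if and only if no end of an undirected edge of H⁺ has an arrowhead;*

*(c) with neither permitted if and only if H⁺ has no undirected edge.*

### 4.2. Proofs for Section 4.1

*Proof of Theorem 3.* Try to compute H and then a standard completion G, removing terminal units greedily. Reject if two marks conflict or the removal gets stuck. Otherwise accept exactly when G is a solution. Lemmas 6 and 7 show that correct BK is accepted, and incorrect BK has no solution.

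The final check takes polynomial time. Test (G1) and admissibility, and form the graph G° of Appendix A. Then test that G° is maximal and Markov equivalent to a MAG in the class of 𝒫. Such a MAG is supplied by [6, Theorem 2], and a polynomial-time equivalence test by [17].

A solution in a smaller regime is also a solution in the largest one, so it has the marks of H⁺. This proves necessity in (a)–(c).

For sufficiency, take a standard completion of H. Under (a), no unit is rigid, so every unit with at least two vertices has feedback type, as in the proof of Lemma 7. Under (c), the completion has no undirected edge. Under (b), all undirected edges lie in the set **C** of vertices without arrowheads in H. Applying Lemma 8(a) to **C**, as in Case 1 above, gives a MAG. □

## 5. Application 2: σ-MAG listing

### 5.1. Proposed method

We branch on one mark at a time and finish each vertex before starting the next, as [7] does for MAGs. The BK may fail to be weakly local while a vertex is in progress. The following test handles this.

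**Lemma 10.** *Let 𝒦 be correct and weakly local, and let **C** be a nonempty set of neighbors of X. Starting from **V**, remove terminal units disjoint from **C** for as long as possible. Then X is removed if and only if some solution has C ∗→ X for every C ∈ **C**.*

**Theorem 4.** *In every regime, the solutions for weakly local BK can be listed without repetition, with polynomial delay and in polynomial space.*

### 5.2. Proofs for Section 5.1

*Proof of Lemma 10.* If X is removed, apply Lemma 7(b). Conversely, let G be such a solution, and let **W** be a remaining set that contains X. We show that the removal can continue.

Follow anterior paths from X to an undirected component **K** of G[**W**] that no directed edge of G[**W**] leaves. By (G1), it is disjoint from **C**. Since X has an arrowhead, (G2) shows that every vertex reached has one. So **K** is a clique, and its other neighbors in **W** point into all its members.

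The set **K** is a union of units, and the tails of H on it are transitive by ℛ₈. Choose a unit that is maximal in this preorder. It has no tail toward the rest of **W**. If one of its vertices had circles toward two nonadjacent vertices of **W**, both would lie outside **K**. They would form an unshielded collider of G that is not in 𝒫. Hence the unit is terminal. □

*Proof of Theorem 4.* Order the circles of 𝒫(𝒦) so that those at the same vertex are consecutive. Search the binary tree of assignments depth first.

At any node, set aside the arrowheads assigned by the search at the current vertex X. The remaining BK is weakly local, since the other arrowheads assigned by the search are at vertices with no circles left. Theorem 3 tests its correctness. Lemma 10 then tests whether the arrowheads set aside, if any, can be added.

We can therefore visit only nodes that extend to a solution. The depth is at most |**V**|², and different leaves give different solutions. □

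## 6. Conclusion

Complete identification from local BK requires neither acyclicity nor the absence of selection bias. Locality itself can be weakened to a condition on triangles at the specified arrowheads. Our results assume an exact PAG and use σ-separation. Special classes of cyclic models, such as linear ones, satisfy additional independences described by d-separation, and our results do not cover identification from those.

## Appendix A. Proof of Proposition 1

We use the following published results.

- Two MAGs are Markov equivalent if and only if they have the same skeleton and minimal collider paths [18].
- An ancestral graph is maximal if and only if it satisfies (G3) [16].
- Replacing each edge X — Y of a MAG by X → S ← Y, with a new selection variable S, gives an acyclic causal graph with the same independence model [16].
- Form an *acyclification* of a causal graph by copying each edge into a strongly connected component to all its members, and replacing the edges inside the component by a complete acyclic graph. Its d-separations are the σ-separations of the original graph [9,15].

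We also use that a collider walk between distinct vertices contains a collider path between them.

Let G satisfy (G1) and (G2). For each undirected component with at least two vertices, choose one of its types. Obtain G° by directing each component of chosen feedback type along a linear order.

**Lemma 11.** *The graph G° is ancestral and has the same minimal collider paths as G. It is maximal if and only if G satisfies (G3). In that case G is Markov equivalent to G°, and G represents a causal graph that uses selection or feedback only if that type was chosen.*

*Proof.* Ancestrality follows from (G1) and (G2). Every collider path of G is one of G°. Suppose a minimal collider path of G° is not a collider path of G. After reversal if necessary, it starts with V₀ → V₁ ←∗ V₂, where V₀ — V₁ in G. If V₂ is in the same component, then it is an end of the path and is adjacent to V₀. Otherwise it has edges of the same kind into V₁ and V₀. In both cases V₁ can be deleted, a contradiction. So the minimal collider paths agree.

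A path that violates (G3) in G also violates it in G°. Conversely, take a violating path in G° that is a minimal collider path. It is a collider path of G, and each interior vertex V is anterior in G to an end. A shortest such anterior path is chordless. Since V has an arrowhead, (G2) allows only its first edge to be undirected. So some member of the component of V is an ancestor of an end. Replacing each V by such a member gives a collider walk, which yields a violation of (G3) in G.

Now let G satisfy (G3). Replace each undirected edge by two opposite directed edges or by a common selection child, according to the chosen type. The resulting causal graph has the causal graph associated with G° as an acyclification. It therefore has the independence model of G°, and its inseparable pairs are the adjacent pairs of G. By (G1) and (G2), its ancestral relations give exactly the marks of G. So G represents it. □

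**Lemma 12.** *An ancestral graph G with the same skeleton and minimal collider paths as a MAG M is maximal.*

*Proof.* Suppose (G3) fails for nonadjacent A and B. Choose a minimal set **W** containing A and B such that G[**W**] has a collider path between them and every vertex is an ancestor of A or B in G[**W**]. Let p be a minimal collider path between them in G[**W**].

The path p is also a collider path in M. Since M is maximal, some collider on p is not an ancestor of A or B in M. Follow directed edges of M[**W**] from it to a vertex S without children in M[**W**]. Then S ∉ {A,B}, and every edge of M[**W**] at S points into S. Let C be any child of S in G[**W**].

Consider a path ⟨V₀,…,V_i = S⟩ in **W** that is a collider path in both graphs and points into S in G. Let j be least such that V_j,…,V_i are all parents of C in G. If j = 0, then V₀ → C.

If j > 0, then V_{j−1} ≠ C, and ⟨V_{j−1},…,V_i,C⟩ is a collider path in M. Its ends are adjacent. Otherwise it contains a minimal collider path whose last interior vertex is a parent of C in G, which is impossible. By ancestrality and the choice of j, the edge in G is V_{j−1} ↔ C. In both cases, G has a collider walk from V₀ into C that avoids S.

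Taking i = 1 shows that every parent of S in G[**W**] is adjacent to each of its children there, and hence is a parent of each. So deleting S preserves ancestry among the other vertices.

If S lies on p, apply the preceding argument to the two halves of p. Joining the resulting walks at C gives a collider walk from A to B that avoids S. Thus **W** ∖ {S} has both required properties, contrary to minimality. □

*Proof of Proposition 1.* (i) An acyclic causal graph is represented by a MAG. Without selection, each undirected component lies in a strongly connected component, whose vertices cannot be σ-separated. It is then a clique and has feedback type. Without either selection or feedback, no undirected edge arises. The converse is Lemma 11.

(ii) In Lemma 11, choose the linear orders so that the given mark is kept.

(iii) Let G satisfy (G1) and (G2). If G is a σ-MAG equivalent to G\*, apply Lemma 11 and [18] to G° and (G\*)°. Conversely, suppose the skeletons and minimal collider paths agree. Lemmas 11 and 12 show that G° is maximal, and [18] shows that it is equivalent to (G\*)°. Lemma 11 then gives the claim. □
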